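\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A short proof of the Wang--Xu theorem on time optimal controls imposed in a proper subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of cancelling the first $m$ Fourier modes of a heat equation in the least time, by means of finitely many bounded scalar controls. Wang and Xu proved that optimal controls exist and are bang-bang if the first $m$ eigenvalues are distinct and the control region couples each control to each of these modes. We obtain both conclusions at once, together with uniqueness, by differentiating one function on $\R^m$ at a minimum point. The proof needs no controllability theorem, weak compactness, separation theorem or maximum principle. We also give short proofs of their results on controls acting in the whole domain, and on achieving the coupling condition by adding a small disjoint ball to a control region that is not dense.
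\end{abstract}

\section{Introduction.}

Let $\Omega\subset\R^n$ be a bounded domain, and let $\chi_\omega$ be the characteristic function of a nonempty open set $\omega\subset\Omega$. For $y_0\in L^2(\Omega)$, denote by $y(\cdot;u,y_0)$ the solution of
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_ty-\Delta y=\chi_\omega u&\mbox{in }\Omega\times\R^+,\\
y=0&\mbox{on }\partial\Omega\times\R^+,\\
y(0)=y_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Wang and Xu \cite{WX} found a time optimal control problem for (\ref{state}) that behaves better for suitable proper subsets $\omega$ than for $\omega=\Omega$. Our aim is to show that {\it their main theorem can be proved by calculus alone, by writing down the optimal control and checking it.}

We first describe the problem. Fix a real orthonormal basis $\{\xi_i\}_{i\ge1}$ of $L^2(\Omega)$ consisting of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1<\lambda_2\le\cdots$. Fix integers $m\ge2$, $k\ge1$ and positive numbers $a_1,\dots,a_k$. The target $\cS_m$ is the closed span of $\{\xi_i\}_{i>m}$, and the controls are taken from
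$$
\cU=\Bigl\{\sum_{j=1}^k\alpha_j(\cdot)\xi_j\Bigm|\alpha_j:\R^+\to[-a_j,a_j]\mbox{ is measurable for each }j\Bigr\}.
$$
For $y_0\notin\cS_m$, the problem reads
$$
(\cP)\qquad \inf\{T\ge0\mid y(T;u,y_0)\in\cS_m\mbox{ for some }u\in\cU\}.
$$
The infimum is the optimal time, and a control that reaches $\cS_m$ at this time is optimal. Problem $(\cP)$ has the {\it bang-bang property} if every optimal control satisfies $|\alpha_j|=a_j$, for all $j$, almost everywhere before the optimal time.

Throughout the paper we write $\beta_{ij}=\langle\chi_\omega\xi_i,\xi_j\rangle$ and
$$
z=\bigl(\langle y_0,\xi_i\rangle\bigr)_{i=1}^m\in\R^m\setminus\{0\},\qquad
b_j(t)=\bigl(\beta_{ij}e^{\lambda_it}\bigr)_{i=1}^m\in\R^m .
$$
The coefficient $y_i=\langle y,\xi_i\rangle$ solves $(e^{\lambda_it}y_i)'=\sum_j\alpha_j\beta_{ij}e^{\lambda_it}$. Hence $y(T;u,y_0)\in\cS_m$ if and only if
\begin{equation}\label{hit}
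z+\sum_{j=1}^k\int_0^T\alpha_j(t)b_j(t)\,dt=0 .
\end{equation}

In outline, the results of \cite{WX} are these. $(a)$ For $\omega=\Omega$, optimal controls fail to exist exactly when $k<m$ and $(z_{k+1},\dots,z_m)\ne0$. $(b)$ For $\omega=\Omega$, optimal controls need not be bang-bang when they do exist. $(c)$ Optimal controls exist and the bang-bang property holds, for all $y_0\notin\cS_m$ and all bounds $a_j$, under the conditions
\begin{itemize}
\item {\bf (D1)} $\lambda_1<\lambda_2<\cdots<\lambda_m$;
\item {\bf (D2)} $\beta_{ij}\ne0$ for $1\le i\le m$ and $1\le j\le k$.
\end{itemize}
Since $m\ge2$, Condition (D2) forces $\omega\ne\Omega$.

The main theorem is $(c)$. In \cite{WX} it is deduced from three quoted theorems: null controllability of stable systems under control constraints, existence of a time optimal control once the target can be reached, and Pontryagin's bang-bang theorem for polyhedra in general position. The proof in Section 3 replaces all three by one argument, which uses Rolle's theorem, the extreme and intermediate value theorems, and dominated convergence. Its ingredients come from the classical duality theory of linear control, and the closest earlier work is that of Neustadt \cite{Neustadt} (see Remark \ref{credit}).

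Section 2 proves $(a)$ and $(b)$. Section 4 gives a short proof of the result of \cite{WX} that produces sets satisfying (D2). The three sections are independent of one another.

\section{Problem $(\cP)$ when $\omega=\Omega$}

The following statement contains Theorems 2.2 and 2.4 of \cite{WX}.

\begin{Theorem}\label{whole}
Let $\omega=\Omega$ and $y_0\notin\cS_m$. Put $r=\min\{k,m\}$ and
$$
T_i=\frac1{\lambda_i}\ln\Bigl(1+\frac{\lambda_i|z_i|}{a_i}\Bigr),\qquad 1\le i\le r .
$$
Then $(\cP)$ has an optimal control if and only if $z_i=0$ for all $r<i\le m$. In that case the optimal time is $\max_iT_i$, and the bang-bang property holds if and only if $k\le m$ and $T_1=\cdots=T_k$.
\end{Theorem}

\begin{proof}
Here $\beta_{ij}=\delta_{ij}$, so (\ref{hit}) splits into the independent conditions
$$
\int_0^Te^{\lambda_it}\alpha_i(t)\,dt=-z_i\quad(i\le r),\qquad z_i=0\quad(r<i\le m).
$$
For $i\le r$ we have $|z_i|=a_i\int_0^{T_i}e^{\lambda_it}dt$. Thus the $i$-th condition cannot be met if $T<T_i$, and it is met by $\alpha_i=-a_i\sgn(z_i)\chi_{(0,T_i)}$ if $T\ge T_i$. This gives the existence criterion and the optimal time, which is positive because $z\neq0$.

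Complete this control by $\alpha_i=0$ for $r<i\le k$. It is optimal, and it is not bang-bang unless $k\le m$ and all the $T_i$ agree. In that remaining case, any optimal control satisfies $|\int_0^{T_i}e^{\lambda_it}\alpha_i\,dt|=a_i\int_0^{T_i}e^{\lambda_it}dt$ for all $i\le k$. Hence $|\alpha_i|=a_i$ a.e.\ on $(0,T_i)$.
\end{proof}

\section{Problem $(\cP)$ when $\omega$ is a proper subset of $\Omega$}

For $T\ge0$ and $p\in\R^m$, define
$$
J(T,p)=p\cdot z+\sum_{j=1}^ka_j\int_0^T|p\cdot b_j(t)|\,dt,\qquad
\mu(T)=\min_{|p|=1}J(T,p).
$$
The next theorem contains $(c)$, that is, Theorems 3.1 and 3.4 of \cite{WX}.

\begin{Theorem}\label{main}
Let $k\ge1$, $a_1,\dots,a_k>0$ and $y_0\notin\cS_m$, and assume {\rm(D1)} and {\rm(D2)}. Then $\mu$ has a zero $T^*>0$, and $T^*$ is the optimal time of $(\cP)$. If $p^*$ is a unit vector with $J(T^*,p^*)=0$, then
\begin{equation}\label{control}
\alpha_j^*(t)=a_j\sgn\bigl(p^*\cdot b_j(t)\bigr),\qquad 1\le j\le k,
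\end{equation}
defines an optimal control, and every optimal control equals it a.e.\ on $(0,T^*)$. Each $\alpha^*_j$ switches at most $m-1$ times, and $(\cP)$ has the bang-bang property.
\end{Theorem}

\begin{proof}
Conditions (D1) and (D2) are used only through the following fact:
\begin{equation}\label{zeros}
\mbox{if $p\ne0$, then }\ p\cdot b_j(t)=\sum_{i=1}^mp_i\beta_{ij}e^{\lambda_it}\ \mbox{ has at most $m-1$ real zeros.}
\end{equation}
Indeed, the exponents are distinct and some coefficient is nonzero. Such a sum has fewer zeros than nonzero terms, by induction on the number of these terms: divide by one of its exponentials, differentiate, and apply Rolle's theorem.

\medskip
\noindent{\it Step 1. The function $\mu$ has a positive zero.}

Since $J$ is continuous and the unit sphere is compact, $\mu$ is continuous. Also $\mu(0)=-|z|<0$. By (\ref{zeros}),
$$
c=\min_{|p|=1}\ a_1\int_0^1|p\cdot b_1(t)|\,dt>0 .
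$$
For $|p|=1$ and $s\ge0$, we have $p\cdot b_1(s+t)=q\cdot b_1(t)$, where $q=(e^{\lambda_is}p_i)_{i=1}^m$ has norm at least $1$. So each time interval of length one contributes at least $c$ to $J$, and $\mu(N)\ge Nc-|z|>0$ for any integer $N>|z|/c$. Thus $\mu(T^*)=0$ for some $T^*\in(0,N)$. Let $p^*$ be a unit vector with $J(T^*,p^*)=0$, and write $g_j(t)=p^*\cdot b_j(t)$.

\medskip
\noindent{\it Step 2. The control (\ref{control}) reaches $\cS_m$ at time $T^*$.}

The function $J(T^*,\cdot)$ is positively homogeneous and nonnegative on the unit sphere. Hence $p^*$ minimizes it over the whole of $\R^m$. By (\ref{zeros}), the map $p\mapsto|p\cdot b_j(t)|$ is differentiable at $p^*$ for all but finitely many $t$, and its difference quotients are bounded by $|b_j(t)|$. We may therefore differentiate under the integral sign:
$$
0=\nabla_pJ(T^*,p^*)=z+\sum_{j=1}^k\int_0^{T^*}a_j\sgn(g_j(t))\,b_j(t)\,dt .
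$$
This is (\ref{hit}) for the control (\ref{control}).

\medskip
\noindent{\it Step 3. No control arrives earlier, and no other control arrives at $T^*$.}

Suppose that a control in $\cU$ satisfies (\ref{hit}) at a time $T\le T^*$. Then $p^*\cdot z=-\sum_j\int_0^T\alpha_jg_j\,dt$, and the equality $J(T^*,p^*)=0$ becomes
\begin{equation}\label{gap}
\sum_{j=1}^k\int_0^T\bigl(a_j|g_j|-\alpha_jg_j\bigr)\,dt+\sum_{j=1}^k\int_T^{T^*}a_j|g_j|\,dt=0 .
\end{equation}
All the integrands are nonnegative, so they vanish a.e. Since each $g_j$ has at most $m-1$ zeros, we get $T=T^*$ and $\alpha_j=a_j\sgn g_j$ a.e.\ on $(0,T^*)$. For the same reason, $a_j\sgn g_j$ has modulus $a_j$ a.e.\ and switches at most $m-1$ times.
\end{proof}

\begin{Remark}\label{credit}
The form (\ref{control}), the uniqueness and the bound on the switchings are classical for finite dimensional systems (see \cite{BGG}, \cite{LaSalle} and Chapter III of \cite{Pontryagin}). The usual route to them has three stages. One first finds some control that reaches the target. One then extracts an optimal control by weak compactness. Finally one identifies that control through a supporting hyperplane of the reachable set, or proves that it is bang-bang by a perturbation argument as in \cite{MS}.

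We claim no novelty for the separate ingredients above. The sum in $J$ is the support function of the set of integrals in (\ref{hit}), and dual descriptions of the optimal time go back to Krasovskii \cite{Krasovskii}. In order to compute optimal controls, Neustadt \cite{Neustadt} characterized $p^*$ as a maximizer of the time at which $J(\cdot,p)$ vanishes. This is equivalent to the choice made in Step 1. Reading off a control from the Euler equation of a dual functional is the method of \cite{FPZ}. It has been applied to time optimal problems through their equivalence with minimal norm problems (see \cite{WZ}, and \cite{Zhang} for rectangular constraints). Step 3 is the standard sufficiency argument (see \cite[Lemma 2.2]{QWWY} for a recent instance).

The simplification lies in the order of the argument. The pair $(T^*,p^*)$ is chosen before any control is known to reach the target, and the single equation $\nabla_pJ(T^*,p^*)=0$ then supplies a control that is already optimal. The three stages are no longer needed, and neither is an auxiliary control problem or an equivalence theorem.
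\end{Remark}

Remark 3.2 of \cite{WX} notes that existence alone requires (D2) only for $j=1$. This variant follows by passing to a limit.

\begin{Corollary}
Assume {\rm(D1)} and $\beta_{i1}\ne0$ for $1\le i\le m$. Then $(\cP)$ has an optimal control for every $y_0\notin\cS_m$.
\end{Corollary}

\begin{proof}
The proof of Theorem \ref{main} applies to (\ref{hit}) for any real $m\times k$ matrix $(\beta_{ij})$ without zero entries. Replace the zero entries by $1/\nu$, $\nu\in\mathbb N$, and let $T^\nu$, $p^\nu$, $\alpha^\nu$ be the resulting time, unit vector and control. The first column is unchanged, so Step 1 gives $T^\nu<N$ with $N$ independent of $\nu$.

On $[0,N]$, each $\alpha_j^\nu$ is determined a.e.\ by $m-1$ ordered points and $m$ signs. Along a subsequence these data converge, and so do $T^\nu$ and $p^\nu$. In particular $\alpha^\nu$ converges a.e. By dominated convergence, the limits $T^*$, $p^*$, $\alpha^*$ satisfy (\ref{hit}) and $J(T^*,p^*)=0$ for the original matrix. Hence (\ref{gap}) holds for every control that arrives at a time $T\le T^*$. Since $g_1\ne0$ a.e., it forces $T=T^*$.
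\end{proof}

\section{More on the conditions (D1) and (D2)}

We recall what is known about (D1), prove a theorem about (D2), and close with a remark on the formulation of that theorem.

\begin{Remark}
Every bounded domain of class $C^3$ has arbitrarily small $C^3$ deformations whose Dirichlet eigenvalues are all simple (see \cite{Micheletti}, and also \cite{Uhlenbeck}). These domains satisfy (D1) for every $m$. None of our proofs uses this fact.
\end{Remark}

Let $B_\rho(x)$ be the open ball of center $x$ and radius $\rho>0$. Put
$$
G=\Omega\setminus\overline\omega,\qquad d(x)=\dist(x,\R^n\setminus G),\qquad
\Omega^\rho=\{x\mid d(x)>\rho\}.
$$
Thus $\Omega^\rho$ is the open set of points $x$ with $\overline{B_\rho(x)}\subset G$. We use three standard facts on real analytic functions (see \cite{KP}, and \cite{Mityagin} for the second).
\begin{itemize}
\item[(A1)] A smooth function on an open set is analytic if and only if, on each compact subset, its derivatives of order $l$ are bounded by $C^{l+1}l!$, with $C$ independent of $l$.
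\item[(A2)] An analytic function on a connected open set either vanishes identically or has a zero set of measure zero. In one variable, the zero set in the second case is countable.
\item[(A3)] Harmonic functions are analytic.
\end{itemize}

The following theorem contains Theorem 4.2 of \cite{WX}, understood as in Remark \ref{reading}. The idea of using analyticity in the center and the radius is taken from there. That proof discards a null set of radii, while the one below discards only a countable set.

\begin{Theorem}\label{generic}
Suppose that $\Omega\setminus\overline\omega\ne\varnothing$. For all but countably many $\rho>0$, almost every $x\in\Omega^\rho$ satisfies
\begin{equation}\label{nonzero}
\bigl\langle\chi_{\omega\cup B_\rho(x)}\xi_i,\xi_j\bigr\rangle\ne0\quad\mbox{for all }i,j\in\mathbb N .
\end{equation}
In particular, each interval $(0,\varepsilon)$ contains such a radius $\rho$ with $\Omega^\rho\ne\varnothing$.
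\end{Theorem}

\begin{proof}
As there are countably many pairs $(i,j)$, it suffices to treat one. Each eigenfunction is analytic by (A3), because $\xi_i(x)e^{\sqrt{\lambda_i}\tau}$ is harmonic in $(x,\tau)$. So $f=\xi_i\xi_j$ is analytic in $\Omega$, and $f\ne0$ a.e.\ by (A2) applied to both factors. On the open set $D=\{(x,\rho)\mid0<\rho<d(x)\}$, the inner product in (\ref{nonzero}) equals
$$
F(x,\rho)=\int_\omega f+\int_{B_\rho(x)}f=\int_\omega f+\rho^n\int_{B_1(0)}f(x+\rho\eta)\,d\eta .
$$
This function is analytic by (A1). Indeed, when $(x,\rho)$ stays in a compact subset of $D$, the points $x+\rho\eta$ stay in a compact subset of $\Omega$. A derivative of $f(x+\rho\eta)$ of order $l$ in $(x,\rho)$ is a sum of at most $n^l$ derivatives of $f$ of order $l$, with coefficients in $[-1,1]$. The bounds in (A1) therefore pass to the integral.

Choose a countable dense subset $Q$ of $G$ on which $f\ne0$. For $x\in Q$, the function $F(x,\cdot)$ is strictly monotone for small $\rho$, so by (A2) it has countably many zeros in $(0,d(x))$. Discard all these radii, for all $x\in Q$. For any remaining $\rho$, the analytic function $F(\cdot,\rho)$ is nonzero on $Q\cap\Omega^\rho$, and this set meets every component of $\Omega^\rho$. By (A2), $F(\cdot,\rho)\ne0$ a.e.\ in $\Omega^\rho$. The last assertion follows because $\Omega^\rho\ne\varnothing$ for all small $\rho$.
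\end{proof}

\begin{Remark}\label{reading}
The printed definition of $\Omega^\rho$ in the arXiv version of \cite{WX} asks only that $x\in G$ and that $\partial B_\rho(x)$ avoid $\partial\Omega\cup\partial\omega$. The proof there uses that the ball lies in $\Omega$ and is disjoint from $\omega$, and our definition follows that reading.

Without this restriction the statement would be false. Let $\Omega$ be the unit disc in $\R^2$, where $\xi_1$ is radial and $\xi_2$ may be taken odd in $x_2$. For $l\ge1$, let $K_l$ be the closed disc of center $(2^{-l},0)$ and radius $2^{-l}/100$, and let $\omega=\Omega\setminus(\{0\}\cup\bigcup_lK_l)$. Given $\rho\le1/40$, choose $l$ with $2^{-l}/20\le\rho\le2^{-l}/10$. For every interior point $x$ of $K_l$, the circle $\partial B_\rho(x)$ lies in $\omega$. However, $\omega\cup B_\rho(x)=\omega\cup K_l$ is symmetric in $x_2$, so (\ref{nonzero}) fails for $(i,j)=(1,2)$.
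\end{Remark}

\end{document}
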